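# Matching Internal Probability across Answers for Safe and Sample-Optimal Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A large language model (LLM) reports the probability of each reasoning path that it samples. Self-consistency ignores these numbers. The perplexity consistency of Zhou et al. (2025) adds them up, which can be much better than voting but can also be much worse. In this paper, we ask whether the probabilities can be used at no risk. Call a rule *safe* if, on every problem, it is at least as likely as self-consistency with the same budget to return the model's most probable answer. We propose *Matched Pruning* (MP), a parameter-free rule that cancels equal amounts of known probability from the competing answers. We prove that MP is safe for every sample size and any number of answers. We also determine, up to universal constants and for every path distribution, how many samples are needed to choose between two answers, and MP attains this number. With finitely many paths, it attains the exact minimax error exponent. With many answers, it pays one logarithmic factor, which no safe rule can avoid in the worst case.

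## 1. Introduction

A common way to improve LLM reasoning is to sample several reasoning paths and aggregate their answers. Self-consistency (SC; Wang et al., 2023) returns the most frequent answer, and so converges to the answer that the model finds most probable. If that answer leads by a margin $\Delta$, SC can require order $\Delta^{-2}$ samples (Huang et al., 2025).

Zhou et al. (2025) observed that each sample also comes with its probability. Their perplexity consistency (PC) scores an answer by the total probability of its distinct sampled paths, and their method RPC first prunes paths of low probability. These scores favor answers whose probability sits on few paths. For example, let one answer have probability $0.9$, spread evenly over $10^4$ paths, and let the other have a single path of probability $0.1$. With $64$ samples, SC errs with probability below $10^{-14}$, while PC and RPC err with probability above $0.99$.

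For squared error there is a classical risk-free remedy: average the vote frequencies given the set of distinct paths (Basu, 1958; Pathak, 1962). This does not help in selecting an answer, because averaging the decision of SC leaves its error probability unchanged. We therefore ask: *Is there a rule that extracts the full value of the internal probabilities and is never less accurate than self-consistency?*

In this paper, we show that there is. Votes for a path that has already been seen are noise, since its probability is known. Deleting all such votes would bias the election. Deleting the *same amount of probability* from every competitor preserves all margins and reduces the noise. Matched Pruning does this repeatedly, using the same $n$ samples both to discover paths and to vote.

The main contributions are:

(1) We show that a safe rule can almost never overrule SC unless paths repeat. In particular, PC and RPC are unsafe for every $n\ge3$.

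(2) We introduce MP and prove that it is safe. In fact, the model probability of its output stochastically dominates that of the output of SC.

(3) We bound the error of MP in terms of the missing mass. With $N$ paths, its error exponent is at least $-\log(1-\Delta)$, and about $\sqrt N/\Delta$ samples suffice.

(4) We prove matching lower bounds for all rules, safe or not, on two-answer problems. We also show that, with many answers, safety can cost a logarithmic factor.

## 2. Problem and Analysis

In this section, we formulate the selection problem and identify two obstacles that a solution must overcome.

### 2.1. Problem Formulation

Fix a query. An *instance* consists of a distribution $p$ on a countable set of reasoning paths and a map $g$ from paths to answers. Answer $y$ has probability $\theta_y=\sum_{t:g(t)=y}p(t)$. We write $y^*$ for the most probable answer, or *mode*, and put $\theta=\theta_{y^*}$. For $0<\Delta\le\theta$, the instance has *margin at least* $\Delta$ if $\theta_y\le\theta-\Delta$ for all $y\ne y^*$.

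A *rule* $R$ observes $(t_i,p(t_i),g(t_i))$ for $n$ independent paths $t_i\sim p$ and returns an answer, possibly at random. Its error is
$$\mathcal E_n(R)=\Pr(R\ne y^*).$$
This is the selection analogue of the estimation error of Zhou et al. Whether $y^*$ is correct is a matter of model error.

We compare with four rules, all of which break ties uniformly:

- SC returns the most frequent answer.
- The perplexity rule (PPL) returns the answer of the most probable sampled path.
- PC returns the answer whose distinct sampled paths have the largest total probability.
- RPC applies PC after a pruning step. We use only that this step keeps the most probable sampled path.

A rule is **safe** at sample size $n$ if $\mathcal E_n(R)\le\mathcal E_n(\mathrm{SC})$ on every instance with a unique mode.

Our rates are expressed through
$$M(s)=\sum_t p(t)e^{-sp(t)},\qquad H(s)=\frac{s\Delta^2}{\Delta+M(s)}.$$
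Here $M(s)$ is the expected *missing mass*, the probability of the paths not yet seen, after a Poisson number of samples with mean $s$. The function $H$ is continuous and increasing, and $H(\kappa s)\ge\kappa H(s)$ for $\kappa\ge1$. We define $n^*(\delta)$ by
$$H(n^*(\delta))=\log(1/\delta).$$

### 2.2. Theoretical Analysis

A first attempt would be to switch between the existing rules. However, all of them can be slow on the same instance.

**Proposition 1 (Existing Rules Can All Be Slow).** *Let $0<\Delta\le1/4$, and let $k\ge1/\Delta$ be an integer. Give answer 1 one path of probability $(1-3\Delta)/2$ and $k$ paths of probability $2\Delta/k$. Give answer 2 one path of probability $(1-\Delta)/2$. For $3\le n\le1/(16\Delta^2)$, each of SC, PPL, PC and RPC has error at least $1/3$. On the other hand, $n^*(\delta)\le4\log(1/\delta)/\Delta$ for $\delta\le1/2$.*

*Remark 1.* The proof is in Appendix A.1. By Theorem 3 below, MP solves this instance with $O(1/\Delta)$ samples at any fixed error level.

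Safety also restricts how the probabilities may be used.

**Proposition 2 (Safe Rules Need Repetition).** *For all $n$ and $K\ge2$ there is a constant $C_{n,K}$ with the following property. Let $R$ be safe, let $p$ have finite support, and fix $y_1,\dots,y_n\in\{1,\dots,K\}$. Draw $t_1,\dots,t_n$ independently from $p$. The probability that these paths are distinct and that $R$, on input $(t_i,p(t_i),y_i)_{i\le n}$, fails to return a most frequent answer is at most $C_{n,K}\sum_tp(t)^2$.*

*Remark 2.* The proof is in Appendix A.1, and it applies even if $R$ knows all of $p$. For $n\ge3$, take $m$ paths of probability $1/(2m)$ and $nm$ paths of probability $1/(2nm)$, and take the answers $(1,2,\dots,2)$. With probability tending to $2^{-n}$ as $m\to\infty$, the paths are distinct and only $t_1$ is of the first kind. PPL, PC and RPC then return 1, so none of them is safe.

Removing the bias of PC is not enough either. The unbiased weights $p(t)/(1-(1-p(t))^n)$ of Horvitz and Thompson (1952) increase with $p(t)$ for $n\ge2$. On the instance of Proposition 1 with $n=2$, they find the mode with probability $\theta^2$, whereas SC finds it with probability $\theta$.

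**Key Insights.** A safe rule cannot reward a path merely for being probable. Its gains must come from repeated paths, and it must treat answers with concentrated and diffuse reasoning evenly.

## 3. Methodology

We first define Matched Pruning and prove that it is safe. We then analyze its convergence.

### 3.1. Matched Pruning

Attach an independent uniform mark $u_i\in(0,1]$ to each sample, and call $(t_i,u_i)$ a *ballot*. Sort the ballots into one *pile* per answer, keeping the sampling order. Each answer has a *known mass* $a_y$, and all answers share a *level* $w$. These all start at zero.

While some pile is nonempty, let $F$ be the set of answers with nonempty piles, and play the following round.

1. **Open.** If $a_y=w$ for some $y\in F$, then *every* $y\in F$ removes the first ballot from its pile and opens its path $t$. If $t$ has not been opened before, set $b(t)=a_y$ and then increase $a_y$ by $p(t)$.
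2. **Match.** Set $w=\min_{y\in F}a_y$.
3. **Prune.** Remove each ballot $(t,u)$ such that $t$ has been opened and $b(t)+u\,p(t)\le w$.

MP returns a uniformly random member of the last set $F$. Pseudo code is in Appendix B.

One can picture the opened paths of $y$ stacked on the interval $(0,a_y]$, with each ballot at a random height within its path. Pruning removes the ballots below level $w$, which cancels probability exactly $w$ from each competitor.

The level never decreases. A round can skip the opening step only if a pile was emptied in the previous round, so there are at most $2n$ rounds.

MP contains both earlier methods as special cases. If no path repeats, nothing is pruned, and **MP is SC**. If all paths have the same probability, each answer lasts one round per distinct sampled path, and **MP is PC**.

**Theorem 1 (Safety of Matched Pruning).** *For every instance, every $n$ and every real $s$,*
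$$\Pr(\theta_{\mathrm{MP}}\ge s)\ \ge\ \Pr(\theta_{\mathrm{SC}}\ge s).$$
*In particular, MP is safe at every sample size.*

*Remark 3.* The proof is in Appendix A.2. Whenever the correct answer is the mode, MP is at least as accurate as SC. The same holds on average whenever the chance that an answer is correct is a nondecreasing function of its model probability. The proof relies on all competitors opening a ballot together, which makes the cost of discovering paths symmetric.

### 3.2. Convergence Rate

We begin with finitely many paths.

**Theorem 2 (Error Exponent).** *If there are at most $N$ paths and the margin is at least $\Delta\in(0,1)$, then*
$$\mathcal E_n(\mathrm{MP})\le e\,n^N(1-\Delta)^{n-N}.$$

*Remark 4.* The proof is in Appendix A.3. The exponent is at least $-\log(1-\Delta)\approx\Delta$. For two answers with margin $\Delta$, the exponent of SC is $-\frac12\log(1-\Delta^2)\approx\Delta^2/2$.

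The next bound does not restrict the number of paths or answers.

**Theorem 3 (Missing-Mass Bound).** *On every instance with margin at least $\Delta$,*
$$\mathcal E_n(\mathrm{MP})\le\frac{28}{\theta}\exp\Big(-\frac{H(n/8)}{40}\Big).$$
*Hence the error is at most $\delta$ once $n\ge320\,n^*(\delta\theta/28)$.*

*Remark 5.* The proof is in Appendix A.4. With $N$ paths we have $M(s)\le\min\{1,N/(es)\}$. Writing $L=\log(28/(\theta\delta))$, a sufficient budget is therefore
$$O\Big(\frac L\Delta+\min\Big\{\frac L{\Delta^2},\ \frac{\sqrt{NL}}{\Delta}\Big\}\Big).$$
MP does not need to know $N$, $\Delta$ or $M$.

## 4. Optimality

In this section, we answer two research questions through lower bounds.

**RQ1: Efficiency.** Can any rule, even an unsafe one tailored to $p$, do substantially better than MP?

**RQ2: Cost of Safety.** Is the factor $1/\theta$ in Theorem 3 necessary?

### 4.1. Setting

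Some distributions admit no close contest at all, for example when one path has probability $0.9$. To remove such arithmetic obstructions, we allow two *splits*. A split replaces one path by two paths with the same total probability.

Let $\mathcal C(p,\Delta)$ be the class of two-answer instances with margin at least $\Delta$ whose path distribution arises from $p$ by at most two splits. In Theorem 4, $H$ and $n^*$ are computed from $p$.

### 4.2. Results

**RQ1: Efficiency.**

**Theorem 4 (Optimality for Every Path Distribution).** *There are universal constants $c,C>0$ such that, for every $p$, every $0<\Delta\le1/2$, every $n$ and every rule $R$,*
$$\sup_{\mathcal C(p,\Delta)}\mathcal E_n(R)\ \ge\ \max\Big\{\tfrac12(1-\Delta)^n,\ c\,e^{-CH(6n)}\Big\}.$$
*For $\delta\le1/4$, the smallest budget at which some rule has error at most $\delta$ throughout $\mathcal C(p,\Delta)$ is $\Theta(n^*(\delta))$, with universal constants. MP attains this order.*

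*Remark 6.* The proof is in Appendix A.5. The first lower bound shows that the exponent in Theorem 2 is exactly the minimax exponent over $\mathcal C(p,\Delta)$, for every finitely supported $p$. With more than two answers, Theorem 3 still gives a budget $O(n^*(\delta))$ whenever $\theta$ is bounded below or $\delta\le\theta$.

**RQ2: Cost of Safety.** In the remaining regime, MP may pay a factor of order $\log(1/\theta)$. The next theorem shows that safety itself can force this factor.

**Theorem 5 (Logarithmic Cost of Safety).** *Let $K\ge17$ and $\Delta=K^{-2}$. Let $p_m$ have $K-2$ paths of probability $1/K$ and $m$ paths of probability $2/(Km)$. Consider all instances $(p_m,g)$ with margin at least $\Delta$.*

*(i) With $n=32K^3$, some rule has error at most $1/4$ on all of them.*

*(ii) If $n\le\frac1{16}K^3\log K$ and $m$ is large enough in terms of $K$, every safe rule has error above $1/2$ on one of them.*

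*Remark 7.* The proof is in Appendix A.6. Here $\theta\ge1/K$, and $M(s)\le3/K$ for $s\ge K^3$. Thus MP needs $O(K^3\log K)$ samples, which is optimal among safe rules.

### 4.3. Further Discussion

**Certificates.** If the leader under PC is ahead by more than the total unseen probability, it is certainly the mode. Running this familiar check before MP preserves Theorems 1–3. It also bounds the error by $\sum_t(1-p(t))^n$, with the sum taken over the support, which is the kind of exponential rate that motivated PC.

Adding the check to SC gives a safe rule too, but a slow one. In Proposition 1, the check requires more than $k/2$ light paths to be seen, which has probability at most $1/4$. The error therefore stays at least $1/12$.

## 5. Related Work

This paper connects two topics: the theory of self-consistency and inference from samples with known probabilities.

**Theory of Self-Consistency.** The closest work is Zhou et al. (2025), which introduces PC and RPC and studies squared error. Huang et al. (2025) show that SC needs $\Theta(\Delta^{-2})$ samples in the worst case, while best-of-$n$ with a reward that identifies the correct answer needs $\Theta(\Delta^{-1})$. Feng et al. (2026) sharpen the rate of SC and allocate samples across questions. Iwase et al. (2026) reweight votes using additional generations. A recent preprint (arXiv:2612.29194) studies a different dominance question, with a single query as the baseline.

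Our rate $n^*$ interpolates between $\Delta^{-2}$ and $\Delta^{-1}$ without a reward model or additional generations.

**Samples with Known Probabilities.** Using the distinct units of a sample to improve estimation goes back to survey sampling (Horvitz and Thompson, 1952; Basu, 1958; Pathak, 1962). Braams (2025; 2026) develops such estimators for discrete Monte Carlo, and Onak and Sun (2018) study estimation from probability-revealing samples. Jinnai et al. (2024) weight distinct samples by model probability in decoding.

For selection, the classical result is that choosing the largest statistic is best among symmetric rules (Bahadur and Goodman, 1952; Eaton, 1967). Our proof of Theorem 1 adapts its exchange argument to a sequence of rounds. Removing one ballot from every pile recalls the algorithm of Misra and Gries (1982). The averaging over offsets in Appendix A.5 follows an idea of Ziv and Zakai (1969). We know of no earlier rule that combines exact dominance over SC with the optimal sample complexity.

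## 6. Conclusion

In this paper, we asked whether internal probabilities can improve answer selection without ever making it worse. Matched Pruning does so by cancelling equal known mass from the competing answers. It dominates self-consistency at every sample size and attains the optimal budget for two answers up to constants. For many answers, its logarithmic overhead is the worst-case cost of safety.

**Limitations and Future Work.** The results are theoretical, the constants are not optimized, and we report no experiments. MP needs the true sampling probabilities, up to a common factor, so length-normalized scores cannot replace them. It gains only when paths repeat, which limits its use for long reasoning, although Proposition 2 places a similar limit on every safe rule. Finally, MP leaves model error unchanged: if the mode is wrong, finding it faster can lower accuracy. The sharp constant in Theorem 4 remains open.

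## Impact Statement

This is a theoretical study of answer aggregation. Its guarantees concern agreement with a model's most probable answer and do not certify that the answer is true.

## A. Theoretical Results

### A.1. Proof of Proposition 1 and Proposition 2

*Proof of Proposition 1.* The path of answer 2 is the most probable path. It is sampled with probability at least $1-(5/8)^3>3/4$. By Markov's inequality, the probability of at least $k/2$ draws among the $k$ light paths is at most $4n\Delta/k\le1/4$. If the path of answer 2 is sampled and there are fewer than $k/2$ light draws, then PPL, PC and RPC all return 2. Their errors are thus at least $1/2$.

SC is a symmetric test between the Bernoulli laws with means $(1\pm\Delta)/2$. Their relative entropy is $\Delta\log\frac{1+\Delta}{1-\Delta}\le2.1\Delta^2$. By Pinsker's inequality, the error of SC is at least $\frac12(1-\sqrt{2.1/32})>1/3$.

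Finally, for $s\ge1/\Delta$ we have $M(s)\le2\Delta+2/(es)\le3\Delta$, so $H(s)\ge s\Delta/4$. ∎

*Proof of Proposition 2.* Put $\rho=\sum_tp(t)^2$. Draw $Y$ uniformly from $\{1,\dots,K\}$. Given $Y$, label the paths independently, using $Y$ with probability $2/(K+1)$ and each other answer with probability $1/(K+1)$.

For $y\ne Y$, the difference $\theta_Y-\theta_y$ has mean $1/(K+1)$ and variance at most $\rho$. By Chebyshev's inequality, $Y$ is the unique mode except with probability $K(K+1)^2\rho$. Safety gives
$$\Pr(\mathrm{SC}=Y)-\Pr(R=Y)\le K(K+1)^2\rho.$$

Now condition on distinct sampled paths. The joint probability of $Y=y$ and a given answer sequence is $2^{n_y}/(K(K+1)^n)$, where $n_y$ counts the occurrences of $y$. SC maximizes this for every sequence. Any output that is not most frequent loses at least $1/(K(K+1)^n)$. Repeats have probability at most $n^2\rho$. If $\pi$ is the probability in the statement, then
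$$\Pr(\mathrm{SC}=Y)-\Pr(R=Y)\ge\frac{\pi}{K(K+1)^n}-n^2\rho.$$
The two inequalities give the claim. ∎

### A.2. Proof of Theorem 1

We use the following notation for round $j$:

- $F_j$ is its set of answers, and $w_j$ is the level after it, with $w_0=0$.
- $c_j\in\{0,1\}$ indicates whether it opens ballots.
- $X_{y,j}$ is the size of pile $y$ after it, and $X_{y,0}$ is the initial size.
- $\lambda_{y,j}=\theta_y-w_j$.

The *history* $\mathcal G_j$ records all pile sizes and opened paths up to the end of round $j$. Note that $F_j$ and $c_j$ are determined by $\mathcal G_{j-1}$, and that the sets $F_j$ decrease.

**Lemma 1.** *Given $\mathcal G_{j-1}$, the following hold.*

*(a) If $c_j=1$, the answers in $F_j$ open independent paths. Answer $y$ opens a given unopened path $t\in g^{-1}(y)$ with probability $p(t)/\lambda_{y,j-1}$. At least one new path is opened.*

*(b) Given also the paths opened in round $j$, the sizes $X_{y,j}$ for $y\in F_j$ are independent, with*
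$$X_{y,j}\sim\mathrm{Bin}\big(X_{y,j-1}-c_j,\ \lambda_{y,j}/\lambda_{y,j-1}\big).$$

*Proof.* Equip $\Omega_y=g^{-1}(y)\times(0,1]$ with the product of $p$ and Lebesgue measure. For $y\in F_j$, let $D_{y,j}\subseteq\Omega_y$ be the set of pairs that satisfy the pruning condition of round $j$, and put $D_{y,0}=\emptyset$. These sets increase with $j$. The opened paths tile $(0,a_y]$ and $w_j\le a_y$, so $D_{y,j}$ has measure exactly $w_j$.

We claim that, given $\mathcal G_j$, the remaining ballots are independent, and those in pile $y$ follow the normalized measure on $\Omega_y\setminus D_{y,j}$. This holds for $j=0$. In round $j$, the sets $D_{y,j}$ are determined by the history and the opened ballots, which are independent of the other ballots. Each other ballot therefore survives independently with probability $\lambda_{y,j}/\lambda_{y,j-1}$, and the survivors have the claimed law. This proves the claim, part (b), and the distributional statements in (a).

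If $a_y=w_{j-1}$, then all ballots on the opened paths of $y$ have been removed. Its next ballot thus carries a new path. ∎

*Proof of Theorem 1.* Give the answers independent uniform priorities for breaking ties. Let $L_0$ be the answer with the largest initial pile. Let $L_j$ be the member of $F_j$ with the largest pile after round $j$, and put $L_j=L_{j-1}$ once the procedure has ended. Then $L_0$ is distributed as SC. All piles are empty after the last round, so $L_{2n}$ is distributed as MP.

It suffices to show that, whenever $\theta_A\ge\theta_B$,
$$\Pr(L_{j-1}=A,\ L_j=B)\le\Pr(L_{j-1}=B,\ L_j=A).\tag{1}$$
Indeed, summing (1) over $\theta_A\ge s>\theta_B$ shows that $\Pr(\theta_{L_j}\ge s)$ is nondecreasing in $j$.

For $A\ne B$, both events in (1) require $A,B\in F_j$. By the proof of Lemma 1, a history $\omega$ through round $j$ has probability
$$n!\prod_y\frac{\theta_y^{X_{y,0}}}{X_{y,0}!}\ \prod_{i=1}^j\prod_{y\in F_i}\pi_{y,i}^{c_i}\binom{X_{y,i-1}-c_i}{X_{y,i}}(w_i-w_{i-1})^{X_{y,i-1}-c_i-X_{y,i}}\,\frac{\lambda_{y,i}^{X_{y,i}}}{\lambda_{y,i-1}^{X_{y,i-1}}}.$$
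Here $0^0=1$, and $\pi_{y,i}$ is the measure outside $D_{y,i-1}$ of the path that $y$ opens in round $i$. Since $\lambda_{y,0}=\theta_y$, the powers of $\lambda$ telescope for $A$ and for $B$. We obtain
$$\Pr(\omega)=Q(\omega)\,\lambda_{A,j}^{X_{A,j}}\lambda_{B,j}^{X_{B,j}},$$
where $Q$ collects all the other factors.

Form $\omega'$ by exchanging the sequences $(X_{A,i})_{i\le j}$ and $(X_{B,i})_{i\le j}$, while each answer keeps its own opened paths. Both answers take part in all rounds up to $j$. Hence $F_i$, $c_i$, $w_i$ and $\pi_{y,i}$ are unchanged for $i\le j$, and $Q(\omega')=Q(\omega)$.

Exchange the two priorities as well. This maps the left event of (1) injectively into the right event. On the left event, $X_{B,j}\ge X_{A,j}$. Since $\lambda_{A,j}\ge\lambda_{B,j}\ge0$, it follows that $\Pr(\omega')\ge\Pr(\omega)$. Summing over histories and averaging over priorities proves (1). ∎

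### A.3. Proof of Theorem 2

Write $A=y^*$ and $\lambda_j=\lambda_{A,j}$. For a rival $B\ne A$ with $\theta_B>0$, let $\sigma_B$ be the last round with $A,B\in F_j$, or zero if there is none. Put $\sigma=\max_B\sigma_B$, or zero if there is no rival. These are bounded stopping times, and $\{\sigma_B\ge j\}$ is determined by $\mathcal G_{j-1}$.

If $B\in F_j$, then $w_j\le\theta_B$. Hence
$$\lambda_j\ge\Delta\qquad\text{for }0\le j\le\sigma.$$
If $X_{A,\sigma}>0$, then $A$ is alone in the next round and wins. It therefore suffices to bound the probability of
$$\mathcal B=\{X_{A,\sigma}=0\}.$$

Define
$$Z_{y,j}(s)=\Big(1+\frac s{\lambda_{y,j}}\Big)^{X_{y,j}}\prod_{i=1}^j\Big(1+\frac s{\lambda_{y,i-1}}\Big)^{c_i},$$
where the first factor is $1$ when $X_{y,j}=0$.

**Lemma 2.** *For $0<h<\Delta$ and every rival $B$,*
$$\mathbb E\,Z_{A,\sigma}(-h)=(1-h)^n,\qquad \mathbb E\big[Z_{A,\sigma_B}(-h)\,Z_{B,\sigma_B}(h)\big]\le1.$$

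*Proof.* If $X\sim\mathrm{Bin}(k,\lambda'/\lambda)$ with $\lambda'>0$, then $\mathbb E(1+s/\lambda')^X=(1+s/\lambda)^k$. If $\lambda'=0$ and $s\ge0$, our convention gives an inequality "$\le$". By Lemma 1(b), $Z_{A,j\wedge\sigma}(-h)$ is thus a positive martingale, and the product stopped at $\sigma_B$ is a positive supermartingale. The multinomial generating function gives the initial means $(1-h)^n$ and $(1-h+h)^n=1$. ∎

*Proof of Theorem 2.* Each opening round opens a new path, so $\sum_jc_j\le N$. Take $z=(1-\Delta)/n$ and $h=(1-z)\Delta$. On $\mathcal B$ we have $Z_{A,\sigma}(-h)\ge z^N$. By Markov's inequality,
$$\Pr(\mathcal B)\le z^{-N}(1-\Delta+z\Delta)^n=n^N(1-\Delta)^{n-N}(1+\Delta/n)^n\le e\,n^N(1-\Delta)^{n-N}.\qquad∎$$

### A.4. Proof of Theorem 3

Keep the notation of Appendix A.3, and put
$$m=n/8,\qquad M=M(m),\qquad h=\Delta/2,\qquad\Gamma=\frac{H(m)}{40}=\frac{n\Delta^2}{320(\Delta+M)}.$$
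We may assume $n\Delta\ge8$, since otherwise the bound exceeds one. For $j\le\sigma$, define the *clock*
$$\tau_j=\sum_{i\le j}\frac{c_i}{\lambda_{i-1}}.$$
We show that the mode lasts until the clock passes $n/2$, and that few openings occur after it passes $m$. Together, these facts make it unlikely that a rival lasts as long.

**Step 1: The mode lasts.** We have $1-x\ge4^{-x}$ on $[0,1/2]$. On $\mathcal B\cap\{\tau_\sigma\le n/2\}$, this gives $Z_{A,\sigma}(-h)\ge4^{-h\tau_\sigma}\ge2^{-hn}$. By Lemma 2,
$$\Pr(\mathcal B,\ \tau_\sigma\le n/2)\le(2/e)^{hn}\le e^{-n\Delta/7}.\tag{2}$$

**Step 2: Late openings are few.** Call $t$ *heavy* if $p(t)>1/m$, and *light* otherwise. Let $U_j$ be the set of heavy paths that are unopened after round $j$ and whose answers still have nonempty piles. For $j\le\sigma$, set
$$\gamma_{t,j}=e^{-p(t)(m-\tau_j)},\qquad\Phi_j=\prod_{t\in U_j}(1+\gamma_{t,j}).$$

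Given $\mathcal G_{j-1}$, the number $\gamma_{t,j}$ is known. A path $t\in U_{j-1}$ is opened with probability
$$q_t=\frac{c_j\,p(t)}{\lambda_{g(t),j-1}}\ge p(t)(\tau_j-\tau_{j-1}),$$
because $A$ is the mode. These events are disjoint within an answer and independent across answers. Within each answer, apply $1-\sum_tx_t\le\prod_t(1-x_t)$ with $x_t=q_t\gamma_{t,j}/(1+\gamma_{t,j})$. This gives
$$\mathbb E[\Phi_j\mid\mathcal G_{j-1}]\le\prod_{t\in U_{j-1}}\big(1+(1-q_t)\gamma_{t,j}\big)\le\Phi_{j-1}.$$
Moreover, $\Phi_0\le\exp\big(\sum_{t\text{ heavy}}e^{-mp(t)}\big)\le e^{mM}$.

Let $\kappa$ be the first $j\le\sigma$ with $\tau_j\ge m$, or $\sigma$ if there is none. If $\tau_\kappa\ge m$, then $\Phi_\kappa\ge2^{|U_\kappa|}$. Optional stopping yields
$$\Pr\big(\tau_\kappa\ge m,\ |U_\kappa|>n(M+\Delta)\big)\le e^{mM}2^{-n(M+\Delta)}\le2^{-n\Delta}.\tag{3}$$

The light paths have total probability at most $eM$. The number $V$ of light samples thus satisfies $\mathbb E\,2^V\le e^{enM}$. Since $4\log2>e$,
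$$\Pr\big(V>4n(M+\Delta)\big)\le2^{-n\Delta}.\tag{4}$$

Let $\mathcal B'$ be the part of $\mathcal B$ outside the events in (2)–(4). Every opening round after $\kappa$ opens a new path, which is light or belongs to $U_\kappa$. So on $\mathcal B'$,
$$\sum_{\kappa<j\le\sigma}c_j\le5n(M+\Delta).$$
On $\mathcal B'$ we also have $\tau_\sigma>n/2$ and $\tau_\kappa\le m+1/\Delta\le n/4$. By the Cauchy–Schwarz inequality,
$$\sum_{j\le\sigma}\frac{c_jh^2}{\lambda_{j-1}^2}\ge\frac{h^2(n/4)^2}{5n(M+\Delta)}=\Gamma.\tag{5}$$
In particular $\sigma\ge1$ on $\mathcal B'$, and some rival $B$ belongs to $F_\sigma$.

**Step 3: Large rivals.** Suppose $B\in F_\sigma$, so that $\sigma_B=\sigma$. For $1\le j\le\sigma$, write $\lambda=\lambda_{j-1}$. Then $0<\lambda_{B,j-1}\le\lambda-2h$, and so
$$\Big(1-\frac h\lambda\Big)\Big(1+\frac h{\lambda_{B,j-1}}\Big)\ge\frac{(\lambda-h)^2}{(\lambda-h)^2-h^2}\ge e^{h^2/\lambda^2}.$$
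On $\mathcal B'$, inequality (5) now gives $Z_{A,\sigma}(-h)Z_{B,\sigma}(h)\ge e^\Gamma$. By Lemma 2,
$$\Pr(\mathcal B',\ B\in F_\sigma)\le e^{-\Gamma}.$$
We use this for the rivals with $\theta_B>\theta/8$, of which there are at most $8/\theta$.

**Step 4: Small rivals.** Suppose $B\in F_\sigma$ and $\theta_B\le\theta/8$. Then $\lambda_j\ge7\theta/8$ for all $j\le\sigma$. On $\mathcal B'$, it follows that
$$X_{B,0}\ge\sum_{j\le\sigma}c_j\ge\frac{7\theta}8\tau_\sigma>\frac{7n\theta}{16}.$$
Pack the small rivals, in any fixed order, into groups of probability at most $\theta/8$, starting a new group only when necessary. Two consecutive groups have total probability above $\theta/8$, so there are at most $17/\theta$ groups. A given group receives more than $7n\theta/16$ samples with probability at most $e^{n\theta/8}2^{-7n\theta/16}\le e^{-n\theta/6}$.

Adding the contributions, and using $\Gamma\le n\Delta/320\le n\theta/320$, we get
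$$\Pr(\mathcal B)\le e^{-n\Delta/7}+2\cdot2^{-n\Delta}+\frac8\theta e^{-\Gamma}+\frac{17}\theta e^{-n\theta/6}\le\frac{28}\theta e^{-\Gamma}.$$
The sample bound follows from $H(n/8)\ge40H(n/320)$. ∎

### A.5. Proof of Theorem 4

Let $\varepsilon$ be the supremum of the error of $R$ over $\mathcal C(p,\Delta)$.

**Step 1: The first bound.** Lay the paths out as consecutive intervals in $[0,1)$, and cut at $(1\pm\Delta)/2$. This uses at most two splits. Give the left part answer 1 and the right part answer 2. The two choices of answer for the middle part give instances in $\mathcal C(p,\Delta)$ with different modes. They produce the same data unless the middle part is sampled. Hence
$$\varepsilon\ge\tfrac12(1-\Delta)^n\ge\tfrac12e^{-2n\Delta}.$$

Put $M=M(6n)$. If $n\Delta\le1$ or $M\le10^6\Delta$, this already implies the second bound. Assume from now on that neither holds.

**Step 2: Blocks that are often missed.** Make each path with $p(t)>1/n$ a block. Group the other paths into blocks of probability in $(1/n,2/n]$, leaving out total probability at most $1/n$. For $k\ge0$, let $m_k$ count the blocks with probability in $(2^k/n,2^{k+1}/n]$, and put $\beta=\max_km_ke^{-4\cdot2^k}$. Blocks with $k\ge1$ are single paths, so
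$$nM\le1+2m_0+\sum_{k\ge1}2^{k+1}e^{-6\cdot2^k}m_k\le1+110\beta.$$
Thus $\beta\ge nM/220$.

Fix a maximizing $k$ and put $q=2^k/n$. *Select* the lightest $\lfloor m_k/4\rfloor\ge m_k/8$ blocks of this class. Their probabilities $q_b\in(q,2q]$ sum to at most $1/4$. Each is missed by the sample with probability $(1-q_b)^n\ge e^{-2nq_b}\ge e^{-4\cdot2^k}$.

The number $U$ of missed selected blocks therefore has mean $\mu$ satisfying
$$\mu\ge\beta/8\ge nM/1760\ge500\,n\Delta\ge500,\qquad\mu q\le1/4.$$
The events that two blocks are missed are negatively correlated, so $\operatorname{Var}U\le\mu$. By Chebyshev's inequality, $G=\{\mu/2\le U\le2\mu\}$ has probability at least $1/2$.

**Step 3: Random answers.** Give the selected blocks independent fair signs $\xi_b$, with $+1$ meaning answer 1 and $-1$ meaning answer 2. Write
$$D=\sum_b\xi_bq_b=D_0+W,$$
where $D_0$ comes from the sampled blocks and $W$ from the missed ones. Given the data, the signs in $W$ remain independent and fair.

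Put $v=q\sqrt\mu$, $x=\max\{\Delta,2v\}$ and $z=2x/q$. Then $4\sqrt\mu\le z\le\max\{2n\Delta,4\sqrt\mu\}\le\mu/4$. Consequently $x\le1/32$, and on $G$ we have $\sqrt{6U}\le z\le U/2$.

We use the reverse Chernoff bound of Klein and Young (2015) in the following form: a sum $S$ of $U$ independent fair signs satisfies
$$\Pr(S\ge z)\ge e^{-9z^2/(2U)}\qquad\text{for }\sqrt{6U}\le z\le U/2.$$
Write $W=q\sum\xi_b+\sum(q_b-q)\xi_b$. The second sum is nonnegative with probability at least $1/2$. Both sums increase with the signs, and increasing events are positively correlated by Harris's inequality. For data in $G$, we conclude that
$$\Pr(W\ge2x\mid\text{data})\ge\tfrac12e^{-36x^2/v^2}.$$
On $G$, the missed blocks satisfy $\sum q_b^2\le8v^2$. Hoeffding's inequality then gives $\Pr(W>25x\mid\text{data})\le e^{-39x^2/v^2}$. Since $x^2/v^2\ge4$,
$$\Pr(2x\le W\le25x\mid\text{data})\ge\gamma:=\tfrac14e^{-36x^2/v^2}.\tag{6}$$
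The same holds for $-W$.

**Step 4: Averaging over an offset.** The unselected paths have probability at least $3/4$. For each $s\in[-1/2,1/2]$, label them, using at most one split and independently of the signs, so that they favor answer 2 by exactly $s$. Then $\theta_1-\theta_2=D-s$. On the event $E_s=\{x\le|D-s|\le26x\}$, the instance belongs to $\mathcal C(p,\Delta)$.

Suppose the data lie in $G$ and $|D_0-s|\le x$. The two events in (6), for $W$ and for $-W$, both imply $E_s$ and give opposite modes. Whatever $R$ returns, it is wrong on at least one of them. Hence
$$\varepsilon\Pr(E_s)\ge\gamma\Pr(G,\ |D_0-s|\le x).$$
The joint law of $(U,D_0,D)$ does not depend on $s$, and $|D_0|+x\le1/2$. Integrating over $s$ gives $50x\varepsilon\ge\gamma x$. Finally,
$$x^2/v^2\le4+1760\,n\Delta^2/M\le4+600H(6n).$$
This proves the second bound, and we may take $c\le1/2$ and $C\ge1$.

**Step 5: The budget.** Suppose $\varepsilon\le\delta\le c^2$. Then $2CH(6n)\ge\log(1/\delta)$, so $12Cn\ge n^*(\delta)$. If instead $c^2<\delta\le1/4$, a majority over a universal number of independent runs lowers the error to $c^2$. This gives $n=\Omega(n^*(c^2))=\Omega(n^*(\delta))$.

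For the upper bound, two splits increase $M(s)$ by at most $4/(es)$. For $s\ge1/\Delta$, they therefore reduce $H(s)$ by a factor of at most 3. Also $n^*(\delta)\ge1/\Delta$, and $\theta\ge1/2$ throughout the class. For $n\ge3840\,n^*(\delta)$, Theorem 3 gives $\mathcal E_n(\mathrm{MP})\le56\delta^4\le\delta$. ∎

### A.6. Proof of Theorem 5

Call the first $K-2$ paths heavy and the other $m$ paths light.

(i) Score each answer by the probability of its distinct sampled heavy paths, plus its number of light samples divided by $n$. Some heavy path is missed with probability at most $Ke^{-n/K}\le1/8$.

The squared errors of the light parts, summed over all answers, have mean at most $2/(Kn)$. If all heavy paths are seen, a wrong decision requires this sum to be at least $\Delta^2/2$. By Markov's inequality, that has probability at most $4K^3/n=1/8$.

(ii) Give the heavy paths the distinct answers $3,\dots,K$. Label the light paths independently from a law $\nu$ on $\{1,\dots,K\}$. All $o(1)$ terms below refer to $m\to\infty$ and are uniform over rules.

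Let $Q_\nu$ be the law of the data when each light *draw* receives a fresh label from $\nu$, with $R$ defined arbitrarily on inconsistent inputs. A light path repeats with probability at most $n^2/m$. So $Q_\nu$ is within $o(1)$ of the actual law in total variation.

Let $\nu_0$ be uniform on $\{1,2\}$. Under $Q_{\nu_0}$, the answers are independent and uniform, so SC returns each with probability $1/K$.

Fix $y\ne1$, and let $\nu$ be the mixture of $\nu_0$ with a point mass at $y$ of weight $m^{-1/4}$. By Chebyshev's inequality, $y$ is the unique mode with probability $1-o(1)$. Also, $Q_\nu$ is within $o(1)$ of $Q_{\nu_0}$. Safety thus gives $Q_{\nu_0}(R=y)\ge1/K-o(1)$. Summing over $y\ne1$,
$$Q_{\nu_0}(R=1)\le1/K+o(1).$$

Now let $\nu_1$ put mass $\frac12+\frac1K$ on answer 1 and $\frac12-\frac1K$ on answer 2. With probability $1-o(1)$, the resulting instance has mode 1 and margin at least $\Delta$. The likelihood ratio $dQ_{\nu_1}/dQ_{\nu_0}$ has second moment $(1+8/K^3)^n\le\sqrt K$ under $Q_{\nu_0}$. By the Cauchy–Schwarz inequality,
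$$Q_{\nu_1}(R=1)\le K^{-1/4}+o(1).$$
Since $K^{-1/4}<1/2$, for large $m$ some such instance gives $R$ an error above $1/2$. ∎

## B. Pseudo Code of the MP Method

```
Input: paths t_1..t_n, probabilities p(t_i), answers g(t_i)
Output: an answer

for i = 1..n:
    draw u_i uniformly from (0,1] and append (t_i, u_i) to pile[g(t_i)]
a[y] <- 0 for all y;  w <- 0;  Opened <- empty set

while some pile is nonempty:
    F <- { y : pile[y] is nonempty }
    if a[y] = w for some y in F:                            // Open
        for each y in F:
            remove the first ballot (t, u) from pile[y]
            if t is not in Opened:
                add t to Opened;  b[t] <- a[y];  a[y] <- a[y] + p(t)
    w <- min { a[y] : y in F }                              // Match
    remove every ballot (t, u) with t in Opened
        and b[t] + u * p(t) <= w                            // Prune

return a uniformly random element of F
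```
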